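# Exact Performance Guarantees for Score-Driven Filters with Finitely Many Score Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit score-driven (ISD) filter has stronger performance guarantees than its explicit counterpart, but its update solves an optimization problem, and in practice the solver is stopped after a few iterations. We ask what a filter can guarantee if it evaluates the score $k$ times per observation. For strongly concave, smooth and possibly misspecified log-densities, we determine the dimension-free minimax root mean squared filtering error exactly, for every $k$, every time and every noise level. It is attained by a new filter that estimates the parameter jointly with the noise in the current score. No other filter does better, even with Hessians, randomization and unlimited memory. With unlimited computation, the ISD filter is exactly minimax. The excess error due to a finite budget is of exact order $\rho^{2k}$, where $\rho$ depends only on the condition number of the penalized update. This is the square of the best rate at which the implicit update itself can be computed. Without smoothness, there is a two-dimensional model in which the ISD filter has bounded error, while every version with a fixed number of Newton–Raphson iterations has unbounded error.

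**Keywords:** Implicit-gradient methods; Minimax filtering; Oracle complexity; Misspecification

## 1 Introduction

Score-driven filters track a time-varying parameter using the gradient of a postulated log-density. The explicit score-driven (ESD) filter of Creal et al. (2013) and Harvey (2013) evaluates this gradient once, at the prediction. The implicit (ISD) filter of Lange et al. (2022) evaluates it at the update, which requires solving an equation.

Donker van Heel et al. (2024, 2026) bound the long-run root mean squared error (RMSE) of both filters when the parameter increments have only a finite second moment. Their ESD bound depends on the smoothness constant of the log-density, whereas their ISD bound does not. The ISD bound concerns the exact implicit update. For implementation, the 2024 article suggests stopping a Newton–Raphson solver after about five iterations, or after one if speed matters.

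This raises the question studied here. How much of the implicit guarantee survives with $k$ score evaluations per observation, and how should they be spent? The question is statistical as well as numerical, because the target does not maximize the function being evaluated. The score at the target is an unknown noise term, which stays the same across all $k$ evaluations.

Theorem 1 gives the exact answer. The minimax RMSE obeys a scalar recursion, like the Kalman variance, in which each step minimizes an explicit function of two variables. We construct a filter that attains this value, and data-generating processes on which no filter improves on it.

Theorem 2 compares this value with that of the ISD filter, uniformly over all parameters. The relevant condition number includes the ISD penalty, which grows with the noise. Noisier data therefore call for fewer evaluations. Finally, Proposition 1 shows that the ISD filter's independence of the smoothness constant does not survive truncation, even in two dimensions.

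## 2 Score-driven filters with a budget of evaluations

### 2.1 Problem setting

An *environment* consists of a dimension $d$, a process $(\theta_t^\star,y_t)_{t\ge1}$ with $\theta_t^\star\in\mathbb R^d$, and a postulated density $p(y|\theta)$. Write $\ell_t(\theta)=\log p(y_t|\theta)$ and $\mathrm{RMSE}_{t|t}=(\mathrm E\|\theta_{t|t}-\theta_t^\star\|^2)^{1/2}$.

**Definition 1 ($k$-evaluation filter).** *At time $t$, the filter chooses $k$ points one after another. At each it receives the value of $\ell_t$ and all derivatives that exist there. It then reports $\theta_{t|t}$. Its choices are arbitrary measurable functions of all earlier answers and an independent random seed, and may depend on the law of the environment. For $k=\infty$, any measurable function of $y_1,\dots,y_t$ and the seed is allowed.*

The definition covers ESD filters with Fisher scaling, clipping or momentum, and the ISD filter truncated after $k$ Newton–Raphson iterations. For finite $k$, the filter remembers old answers but does not re-evaluate old observations.

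### 2.2 Filter specification

Our filters predict by $\theta_{1|0}=0$ and $\theta_{t+1|t}=\phi\,\theta_{t|t}$, where $\phi\in(0,1]$. The ISD update with penalty $\gamma>0$ is

$$\theta_{t|t}=\arg\max_\theta\Big\{\ell_t(\theta)-\frac\gamma2\|\theta-\theta_{t|t-1}\|^2\Big\}.\tag{1}$$

Let $0<\alpha<\beta$ bound the curvature of $-\ell_t$, and put $L=\beta-\alpha$. The new update has two tuning parameters, $\gamma\in\mathbb R$ and $\nu>0$. Define

$$\lambda(c)=\frac{\gamma+\alpha-cL/2}{1+c},\qquad N(c)=\nu+(\gamma+\alpha)^2-(1+c)\lambda(c)^2 .$$

Starting from $c_0=0$, set

$$w_j=\frac1L\left(\sqrt{N(c_j)}+\sqrt{\nu+\frac{(\gamma+\beta)^2c_j}{1+c_j}}\right),\qquad c_{j+1}=w_j^2+\frac{c_j^2}{4(1+c_j)}.\tag{2}$$

Call $(\gamma,\nu)$ *admissible* if $c_j\le2(\gamma+\alpha)/L$ for $j=0,\dots,k$. In that case $\lambda(c_j)\ge0$ and $N(c_j)\ge\nu$. Every $\gamma>-\alpha$ is admissible for small enough $\nu$. Put

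$$\pi_j=\frac{\sqrt{N(c_j)}}{w_j},\qquad \mu_j=\lambda(c_j)-\frac{c_j\pi_j}{2(1+c_j)},$$

and note that $\mu_j+\pi_j>0$.

The update starts from $\hat x_0=\hat a_0=b_{-1}=0$. For $j=0,\dots,k-1$, it computes

$$\begin{aligned}
p_j&=\hat x_j+\frac{c_j}{Lc_{j+1}}\,(b_{j-1}-\hat a_j-L\hat x_j),\\
g_j&=\nabla\ell_t(\theta_{t|t-1}+p_j)+\alpha p_j,\qquad b_j=g_j+Lp_j,\\
\hat x_{j+1}&=\hat x_j+\frac{g_j-\hat a_j}{\mu_j+\pi_j},\qquad
\hat a_{j+1}=\hat a_j+\mu_j\,\frac{g_j-\hat a_j}{\mu_j+\pi_j}.
\end{aligned}\tag{3}$$

It reports $\theta_{t|t}=\theta_{t|t-1}+\hat x_k$. Here $\hat x_j$ estimates the prediction error, and $\hat a_j-\alpha\hat x_j$ estimates the noise $\nabla\ell_t(\theta_t^\star)$. The coefficients do not depend on the data, and no Hessian is needed.

**Example 1 (One evaluation).** *For $k=1$ we have $\pi_0=L/2$ and $\mu_0=\gamma+\alpha$. Hence (3) is the ESD update with learning rate $1/(\gamma+(\alpha+\beta)/2)$.*

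### 2.3 Differences with the literature

The closest earlier work is the information-theoretic exact method (ITEM) of Taylor and Drori (2023), with the matching lower bound of Drori and Taylor (2022). These papers determine how closely $k$ gradients can locate the optimizer of one deterministic function. As $\nu\to0$, the numbers $(\gamma+\beta)^2c_j/\nu$ tend to ITEM's coefficients for problem (1).

Our proof builds on their potential function and hard functions, and on the semidefinite approach of Drori and Teboulle (2014). The additions are a nonzero unknown gradient at the target, a duality argument that keeps the two bounds equal in its presence, and a construction that joins the hard instances over time. Random rotations are a standard tool against randomized algorithms (Woodworth and Srebro, 2016; Carmon et al., 2020).

For stochastic problems, Cutler et al. (2023) give upper bounds on tracking errors, and Tovmasyan et al. (2025) give upper bounds for inexact implicit updates. Grimmer and Shen (2026) obtain exact results for static convex problems within the family of stochastic gradient methods. Madden et al. (2021) determine the noise-free tracking error up to constants when old objectives may be re-evaluated. Demidovich and Richtárik (2026) balance noise, drift and computation in regression, up to constants and over a restricted class of policies.

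## 3 Theory: Exact error bounds

### 3.1 Assumptions

Fix $m_1>0$, $q\ge0$ and $\sigma>0$. Let $\mathcal G_t$ be generated by $(\theta_s^\star,y_s)_{s\le t}$, and put $\eta_t=\theta_t^\star-\phi\theta_{t-1}^\star$.

**Assumption 1 (Parameter process).** *$\mathrm E\|\theta_1^\star\|^2\le m_1^2$, and for all $t\ge2$ either*

*(a) $\mathrm E\|\eta_t\|^2\le q^2$, or*

*(b) $\mathrm E\|\eta_t\|^2\le q^2$ and $\mathrm E[\eta_t|\mathcal G_{t-1}]=0$.*

**Assumption 2 (Postulated density).** *Each $\ell_t$ is continuously differentiable and either*

*(a) $\alpha$-strongly concave, or*

*(b) $\alpha$-strongly concave with a $\beta$-Lipschitz gradient.*

**Assumption 3 (Score noise).** *$\mathrm E[\nabla\ell_t(\theta_t^\star)\,|\,\mathcal G_{t-1},\theta_t^\star]=0$ and $\mathrm E\|\nabla\ell_t(\theta_t^\star)\|^2\le\sigma^2$.*

These are the moment and curvature conditions behind the bounds of Donker van Heel et al. (2024), stated for a scalar autoregressive coefficient. The first part of Assumption 3 is the first-order condition for the pseudo-true parameter. The parameter may respond to past observations, as it does in observation-driven models.

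### 3.2 Error bounds

For $m>0$, define

$$\psi_k(m)^2=\min_{(\gamma,\nu)\text{ admissible}}\frac{\sigma^2+(\gamma^2+\nu)m^2}{N(c_k)},\qquad \psi_\infty(m)^2=\Big(\frac1{m^2}+\frac{\alpha^2}{\sigma^2}\Big)^{-1}.\tag{4}$$

Lemma 2 in the Appendix shows that the minimum is attained and that $\psi_k(m)<m$.

**Theorem 1 (Exact minimax RMSE).** *Fix $k\in\{1,2,\dots,\infty\}$ and consider the environments that satisfy Assumptions 1, 2b and 3. Let*

$$r_t=\psi_k(m_t),\qquad m_{t+1}=\begin{cases}\phi r_t+q&\text{under Assumption 1a},\\ \sqrt{\phi^2r_t^2+q^2}&\text{under Assumption 1b}.\end{cases}\tag{5}$$

*1) For finite $k$, use update (3) with a minimizer of (4) at $m=m_t$. For $k=\infty$, use update (1) with $\gamma=\sigma^2/(\alpha m_t^2)$. Then $\mathrm{RMSE}_{t|t}\le r_t$ for all $t$ in every environment. For $k=\infty$, Assumption 2a suffices.*

*2) For every $T$ and $\varepsilon>0$, there is an environment in which every $k$-evaluation filter has $\mathrm{RMSE}_{T|T}\ge r_T-\varepsilon$. For $k=\infty$, this holds with $\varepsilon=0$ in every dimension.*

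*3) If $q>0$, then $r_t$ converges to a limit $R_k$ that does not depend on $m_1$. This limit is the minimax value of $\limsup_t\mathrm{RMSE}_{t|t}$.*

For finite $k$, the environment in part 2 has a large dimension. The theorem thus identifies the best guarantee that does not depend on $d$. Better guarantees may exist in a fixed small dimension.

For $k=\infty$, the upper bound uses the one-step inequality of Donker van Heel et al. (2024), and its tightness under Assumption 1b is essentially their local level example. The theorem shows that the ISD filter is also minimax under Assumption 1a.

To measure the cost of a finite budget, consider

$$\Lambda_k(m)=\frac{\psi_k(m)^2-\psi_\infty(m)^2}{m^2-\psi_k(m)^2}.$$

The ISD update reduces the worst-case squared error from $m^2$ to $\psi_\infty(m)^2$. The ratio $\Lambda_k$ compares the part of this reduction that is lost with the part that is kept.

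**Theorem 2 (Cost of a finite budget).** *Let $\gamma=\sigma^2/(\alpha m^2)$ be the optimal ISD penalty, and let*

$$\rho=\rho(m)=1-\sqrt{\frac{\gamma+\alpha}{\gamma+\beta}}.$$

*For all $k\ge1$ and all values of $\alpha,\beta,\sigma,m$,*

$$\frac14\,\frac{\rho^{2k}}{(1-\rho^k)^2}\;\le\;\Lambda_k(m)\;\le\;32\,\frac{\rho^{2k-1}}{(1-\rho^k)^2}.\tag{6}$$

**Corollary 2.1.** *Let $q>0$, and let $\rho_*$ be the limit of $\rho(m_t)$ for the ISD filter. There are constants $0<C_1\le C_2$, independent of $k$, such that*

$$C_1\rho_*^{2k}\le R_k-R_\infty\le C_2\rho_*^{2k}.$$

By Drori and Taylor (2022, Corollary 3), any deterministic method using $k$ gradients solves (1) with worst-case relative error at least a constant times $\rho^k$. Adding the solver's error to the ISD bound therefore cannot give an excess RMSE below order $\rho^k$. Corollary 2.1 shows that the true exponent is twice as large. That proximal errors can be made to enter at second order is an idea of Solodov and Svaiter (1999). Here it is achieved together with the optimal numerical rate.

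**Example 2 (Five evaluations).** *Suppose $\gamma\ge\beta$. Then $\rho<0.293$, and (6) gives $\Lambda_5<6\times10^{-4}$. Five evaluations keep more than $99.9\%$ of the ISD filter's error reduction, whatever the value of $\beta/\alpha$.*

If $\beta\to\infty$ with everything else fixed, then $\rho\to1$ and (6) shows that the whole reduction is lost. This failure does not require a large dimension.

**Proposition 1 (No guarantee without smoothness).** *Let $d=2$, $\phi=1$ and $q>0$. There is one environment, with infinitely differentiable $\ell_t$, that satisfies Assumptions 1a, 2a and 3 and has the following property. For every finite $k$, every $k$-evaluation filter that uses derivatives of $\ell_t$ but not its values has $\limsup_t\mathrm{RMSE}_{t|t}=\infty$.*

This applies to any fixed number of Newton–Raphson iterations. In the same environment, the exact ISD filter has long-run RMSE at most $R_\infty$.

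## 4 Conclusion

We determined the best dimension-free RMSE guarantee for every number of score evaluations per observation, and gave a filter that attains it. The resulting family runs from the ESD filter to the ISD filter. No finite budget matches the implicit guarantee, but under smoothness the gap closes at the exact rate $\rho_*^{2k}$. We have not determined the exact value for finite $k$ in a fixed dimension, under correct specification, or when old observations may be re-evaluated.

# Appendix

## A Proof Theorem 1

Sections A.1–A.4 treat finite $k$. Section A.5 treats $k=\infty$, and Section A.6 the long run.

### A.1 The upper bound

For $0=c_0\le\dots\le c_k$, abbreviate $c=c_j$ and $c'=c_{j+1}$. Define the quadratic forms

$$\begin{aligned}
Q(x,a)&=\|(\gamma+\alpha)x-a\|^2+\nu\|x\|^2,\\
K_c(x,a)&=Q(x,a)+c\langle a,a+Lx\rangle,\\
M_j(x,a,\delta)&=K_c(x,a)+\langle\delta,\;c'\delta+ca-(c'-c)Lx\rangle .
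\end{aligned}$$

Then $M_j(x,a,-a)=K_{c'}(x,a)$. Completing the square gives

$$K_c(x,a)=(1+c)\|a-\lambda(c)x\|^2+N(c)\|x\|^2.\tag{7}$$

If $N(c)\ge0$ and $w=\big(c'-c^2/(4(1+c))\big)^{1/2}$, it also gives

$$M_j=(1+c)\Big\|a-\lambda(c)x+\frac{c\,\delta}{2(1+c)}\Big\|^2+\big\|\sqrt{N(c)}\,x-w\delta\big\|^2+\kappa_j\langle\delta,x\rangle,\tag{8}$$

where $\kappa_j=2w\sqrt{N(c)}-(c'-c)L+c\lambda(c)$.

The equation $\kappa_j=0$ reads

$$Lw^2-2\sqrt{N(c)}\,w-Z=0,\qquad Z=cL+c\lambda(c)-\frac{Lc^2}{4(1+c)}.$$

Expanding shows that $N(c)+LZ=\nu+(\gamma+\beta)^2c/(1+c)$. If $\lambda(c)\ge0$ and $\nu>0$, then $Z\ge0$ and the only positive root is the $w_j$ in (2). For admissible parameters, therefore, $\kappa_j=0$, and this implies $c'>c$.

**Lemma 1.** *Let $(\gamma,\nu)$ be admissible and let Assumption 2b hold. For any $x_\star\in\mathbb R^d$, with $s_\star=\nabla\ell_t(\theta_{t|t-1}+x_\star)$, update (3) satisfies*

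$$N(c_k)\|x_\star-\hat x_k\|^2\le\|\gamma x_\star-s_\star\|^2+\nu\|x_\star\|^2 .$$

*Proof.* The function $h(x)=\ell_t(\theta_{t|t-1}+x)+\frac\alpha2\|x\|^2$ is concave with an $L$-Lipschitz gradient, and $g_j=\nabla h(p_j)$. Add an index $\star$ with $p_\star=x_\star$, $g_\star=s_\star+\alpha x_\star$ and $b_\star=g_\star+Lx_\star$. Such a function satisfies (Nesterov, 2018, Theorem 2.1.5)

$$h(p_i)\le h(p_j)+\langle g_j,p_i-p_j\rangle-\frac1{2L}\|g_i-g_j\|^2 .$$

With $f_i=-Lh(p_i)-\frac12\|g_i\|^2$, this is the inequality $I(i,j):=f_i-f_j+\langle g_j,b_i-b_j\rangle\ge0$.

Put $X_j=x_\star-\hat x_j$, $A_j=g_\star-\hat a_j$ and $\delta=g_j-g_\star$. The terms $f_i$ cancel in the following combination, where terms with index $-1$ have weight $c_0=0$:

$$\begin{aligned}
&cI(j-1,\star)-cI(j-1,j)-(c'-c)I(\star,j)-c'I(j,\star)\\
&\qquad=\langle\delta,\;c'(b_j-b_\star)-c(b_{j-1}-b_\star)\rangle
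=\langle\delta,\;c'\delta+cA_j-(c'-c)LX_j\rangle .
\end{aligned}$$

For the last step, write $\hat b=\hat a_j+L\hat x_j$. The choice of $p_j$ gives $c'(b_j-\hat b)-c(b_{j-1}-\hat b)=c'(A_j+\delta)$, and $b_\star-\hat b=A_j+LX_j$. It follows that

$$K_c(X_j,A_j)+cI(j-1,\star)\ge M_j(X_j,A_j,\delta)+c'I(j,\star).$$

By (8) with $\kappa_j=0$, the form $M_j$ is unchanged when $(v,\mu_jv,\pi_jv)$ is subtracted from its argument. Take $v=(g_j-\hat a_j)/(\mu_j+\pi_j)$. Then

$$M_j(X_j,A_j,\delta)=M_j(X_{j+1},A_{j+1},-A_{j+1})=K_{c'}(X_{j+1},A_{j+1}).$$

Telescoping gives $K_{c_k}(X_k,A_k)\le Q(x_\star,g_\star)$, and (7) completes the proof. ∎

Take $x_\star=\theta_t^\star-\theta_{t|t-1}$, and suppose that $\mathrm E\|x_\star\|^2\le m_t^2$. Assumption 3 gives $\mathrm E\langle x_\star,s_\star\rangle=0$, so Lemma 1 yields $\mathrm{RMSE}_{t|t}\le\psi_k(m_t)$.

The next prediction error is $\phi(\theta_t^\star-\theta_{t|t})+\eta_{t+1}$. Its root mean square is at most $m_{t+1}$, by Minkowski's inequality under Assumption 1a and by orthogonality under Assumption 1b. Induction proves part 1.

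### A.2 Duality

A *chain of size $m$* consists of mutually orthogonal finite-dimensional spaces $W_0,\dots,W_k$, vectors $x_j,a_j\in W_j$ for $j\le k$, and vectors $\delta_j\in W_j$ for $j<k$, subject to (9) below. Write

$$X=\sum_jx_j,\qquad S=\sum_j(a_j-\alpha x_j),\qquad e_j=\langle\delta_j,a_j+\delta_j\rangle,$$

$$D_j=\sum_{l=j}^k\langle a_l,a_l+Lx_l\rangle+\sum_{l=j}^{k-1}e_l,\qquad \Delta_j=\langle\delta_j,Lx_j-\delta_j\rangle-D_{j+1}.$$

The constraints are

$$\|X\|=m,\qquad\|S\|\le\sigma,\qquad\langle X,S\rangle=0,\qquad\Delta_j\ge0\quad(j<k).\tag{9}$$

The *value* of the chain is $\|x_k\|^2$. The chain is *strict* if all $\Delta_j$ and $e_j$ are positive. Below, $X$ will be the prediction error, $S$ the score noise, and $x_k$ the part of $X$ that $k$ evaluations cannot reveal.

We use two identities, both obtained by collecting terms:

$$D_j=\langle a_j+\delta_j,\;a_j+Lx_j\rangle-\Delta_j\qquad(j<k),\tag{10}$$

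$$\sum_{j<k}M_j(x_j,a_j,\delta_j)+K_{c_k}(x_k,a_k)+\sum_{j<k}(c_{j+1}-c_j)\Delta_j=\sum_{j\le k}Q(x_j,a_j).\tag{11}$$

Identity (11) remains valid if $Q$ is replaced throughout by any other quadratic form.

**Lemma 2.** *The minimum in (4) is attained, and $\psi_k(m)^2$ is the largest value of a chain of size $m$. Moreover, $\psi_\infty(m)<\psi_k(m)<m$, and there are strict chains with values arbitrarily close to $\psi_k(m)^2$.*

*Proof.* For admissible parameters, (7), (8) and (11) give $N(c_k)\|x_k\|^2\le\sigma^2+(\gamma^2+\nu)m^2$ for every chain. We construct a chain and an admissible pair for which equality holds.

*Step 1: the optimal chain.* The value and the constraints are linear in the Gram matrices of the $k+1$ blocks, so maximizing the value is a semidefinite program. The constraints bound $x_j$ and $a_j$. Since $e_l\ge-\|a_l\|^2/4$, they also bound $\delta_j$. Hence the maximum $V$ is attained.

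There is a strictly feasible point. Take scalars $x_j=\zeta^j$, $a_j=\alpha x_j$ and $\delta_j=Lx_j/2$. For small $\zeta>0$, all $\Delta_j$ and $e_j$ are positive, and $S=0$. Perturb each $x_j$, $a_j-\alpha x_j$ and $\delta_j$ slightly, each in its own new orthogonal direction, and rescale so that $\|X\|=m$. The result is a strict chain with positive definite Gram matrices and $\|S\|<\sigma$. In particular, $V>0$.

Also $V<m^2$. Otherwise $x_j=0$ for $j<k$, so $x_k$ is orthogonal to $a_k-\alpha x_k$. Then $D_k\ge\alpha\beta m^2$, which makes $\Delta_{k-1}$ negative.

*Step 2: the multipliers.* By Slater's condition, Lagrange multipliers exist. Write those of the constraints $\Delta_j\ge0$ as $c_{j+1}-c_j\ge0$, with $c_0=0$. Collect the others in the form

$$\tilde Q=\xi_1\|x\|^2+2\xi_2\langle x,s\rangle+\xi_3\|s\|^2,\qquad s=a-\alpha x,\quad\xi_3\ge0 .$$

Define $\tilde K$ and $\tilde M$ from $\tilde Q$ as above. By (11) and strong duality, $V=\xi_1m^2+\xi_3\sigma^2$. The forms $\tilde M_j$ and $\tilde K_{c_k}-\|x\|^2$ are nonnegative, and they vanish on the corresponding blocks of an optimal chain. Complementary slackness also gives $(c_{j+1}-c_j)\Delta_j=0$ and $\xi_3(\sigma^2-\|S\|^2)=0$.

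The form $\tilde Q=\tilde M_0(\cdot,\cdot,0)$ is nonnegative. If $\xi_3=0$, then $\xi_2=0$, and $\tilde K_{c_k}(x,0)\ge\|x\|^2$ gives $\xi_1\ge1$. This contradicts $V<m^2$.

We may therefore divide all multipliers by $\xi_3$, keeping the notation $c_j$. The form $\tilde Q$ becomes $Q$ for some $\gamma\in\mathbb R$ and $\nu\ge0$. Since $x_k\ne0$, (7) gives

$$N(c_k)=1/\xi_3,\qquad a_k=\lambda(c_k)x_k,\qquad V=\frac{\sigma^2+(\gamma^2+\nu)m^2}{N(c_k)}.\tag{12}$$

If $\nu=0$ and $c_j=0$, nonnegativity of $M_j$ forces $c_{j+1}=0$. Thus $\nu=0$ would give $N(c_k)=N(0)=0$, contrary to (12). So $\nu>0$.

*Step 3: the sign of $\lambda(c_k)$.* By Cauchy–Schwarz, $\sigma^2+\gamma^2m^2\ge\psi_\infty(m)^2(\gamma+\alpha)^2$. Moreover, $m>\psi_\infty(m)$ and $N(c_k)\le\nu+(\gamma+\alpha)^2$. Hence (12) gives $V>\psi_\infty(m)^2$.

The vectors $X/m$ and $S/\sigma$ are orthonormal. Bessel's inequality, applied to $x_k/\|x_k\|$, yields

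$$\frac1{m^2}+\frac{(\lambda(c_k)-\alpha)^2}{\sigma^2}\le\frac1V<\frac1{m^2}+\frac{\alpha^2}{\sigma^2}.$$

So $\lambda(c_k)>0$. Consequently $c_j\le c_k<2(\gamma+\alpha)/L$ and $N(c_j)\ge\nu$ for all $j$.

*Step 4: the multipliers obey (2).* We argue backwards, starting from $D_k=\lambda(c_k)(\lambda(c_k)+L)V>0$. Suppose $D_{j+1}>0$. Then $\Delta_j\ge0$ gives $L\langle\delta_j,x_j\rangle>\|\delta_j\|^2$.

Nonnegativity of $M_j$ forces $\kappa_j\ge0$ in (8). As $M_j$ vanishes on block $j$, all three terms of (8) vanish there. Thus $\kappa_j=0$ and $w>0$, which is recursion (2). Also $\delta_j=\pi_jx_j$ and $a_j=\mu_jx_j$, with $0<\pi_j<L$.

Since $c_{j+1}>c_j$, we have $\Delta_j=0$. Using (10),

$$e_j=\pi_j(\mu_j+\pi_j)\|x_j\|^2>0,\qquad D_j=(\mu_j+\pi_j)(\mu_j+L)\|x_j\|^2>0 .$$

This completes the induction. Hence $(\gamma,\nu)$ is admissible, and $V=\psi_k(m)^2$ by (12). Convex combinations of the optimal Gram matrices with those of the strict chain in Step 1 give strict chains with values tending to $V$. ∎

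### A.3 A log-density that reveals one block per evaluation

Embed a strict chain in $\mathbb R^d$, and fix $0<\zeta\le\min_j\Delta_j/k$. In this subsection and the next, put

$$g_j=a_0+\dots+a_j+\delta_j\quad(j<k),\qquad g_k=a_0+\dots+a_k,\qquad o_j=\sum_{l<j}(e_l+\zeta).$$

Let $P_j(v)=\langle g_j,v\rangle+o_j/L$, $v_\star=X+g_k/L$ and $C=\|v_\star\|^2+P_k(v_\star)$. Define

$$F_j(v)=\min\{C-\|v\|^2,\,P_0(v),\dots,P_j(v)\},\qquad h_j(x)=\max_v\Big\{F_j(v)-\frac L2\|v-x\|^2\Big\}.$$

The function $-h_j$ is a Moreau envelope. Hence $h_j$ is concave, and its gradient is $L$-Lipschitz and equals $L(v-x)$ at the maximizer $v$. Note that $h_j$ depends on the embedding only through $W_0,\dots,W_j$. Let $\Pi_j$ denote projection onto $W_j\oplus\dots\oplus W_k$.

**Lemma 3.** *We have $\nabla h_k(X)-\alpha X=S$. There are constants $B,\zeta'>0$, independent of $d$, such that for every $j<k$,*

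$$h_k=h_j\quad\text{on the open set}\quad U_j=\{x:\|x\|>B\text{ or }\|\Pi_jx\|<\zeta'\}.$$

*Proof.* Since $Lv_\star=\sum_l(a_l+Lx_l)$,

$$L\big(P_k(v_\star)-P_j(v_\star)\big)=-\Delta_j+(k-j)\zeta\le0 .$$

So $g_k$ is a supergradient of $F_k$ at $v_\star$. As $g_k=L(v_\star-X)$, the point $v_\star$ is the maximizer for $h_k(X)$. Thus $\nabla h_k(X)=g_k=S+\alpha X$.

Because $F_k\le F_j$, the second claim follows if $F_k(v)=F_j(v)$ at the maximizer $v$ for $h_j(x)$. For large $\|x\|$, the quadratic piece lies below all affine pieces at $v=Lx/(L+2)$. This point is then the maximizer for both $h_j$ and $h_k$, which fixes $B$.

For general $x$, the optimality condition is

$$(L+2\vartheta)v=Lx+\sum_{l\le j}\vartheta_lg_l,$$

with nonnegative weights $\vartheta,\vartheta_0,\dots,\vartheta_j$ that sum to one. For $i>j$, the vector $g_i-g_j$ equals $-\delta_j$ plus a vector in $W_{j+1}\oplus\dots\oplus W_k$. Therefore

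$$L\big(P_i(v)-P_j(v)\big)=\frac{L}{L+2\vartheta}\Big(L\langle g_i-g_j,\Pi_jx\rangle-\vartheta_je_j\Big)+o_i-o_j .$$

Choose $\zeta'$ so that $L\|g_i-g_j\|\zeta'\le\zeta$ for all $i,j$. Since $e_j>0$ and $o_i-o_j\ge e_j+\zeta$, the right-hand side is nonnegative whenever $\|\Pi_jx\|<\zeta'$. ∎

### A.4 The lower bound

*Construction.* As a minimum of affine functions of $m^2$, the function $\psi_k(m)^2$ is concave in $m^2$, and so continuous. By Lemma 2, we can choose strict chains for $t=1,\dots,T$, with sizes $\tilde m_t$ and values $\tilde r_t^2>0$, such that:

- $\tilde m_1=m_1$;
- $\tilde m_{t+1}$ is obtained from $\tilde r_t$ as in (5);
- $\tilde r_T>r_T-\varepsilon$.

Add a subscript $t$ to the objects of chain $t$, and put $W_t=\bigoplus_jW_{t,j}$.

We place the chains successively in one Euclidean space. Suppose chain $t$ has been placed. Under Assumption 1a, set $\eta_{t+1}=q\,x_{t,k}/\tilde r_t$. Under Assumption 1b, let $\eta_{t+1}$ have length $q$ and be orthogonal to everything placed so far. In both cases, $\phi x_{t,k}+\eta_{t+1}$ has length $\tilde m_{t+1}$. Place chain $t+1$ so that

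$$X_{t+1}=\phi x_{t,k}+\eta_{t+1},$$

and so that the orthogonal complement of $X_{t+1}$ in $W_{t+1}$ is orthogonal to everything placed so far. Two properties follow:

1. $S_t$ is orthogonal to $X_t$ and to everything placed before chain $t$.
2. $W_t$ is orthogonal to $W_{s,j}$ for all $s<t$ and $j<k$.

Set $z_1=0$ and $z_{t+1}=\phi(z_t+X_t-x_{t,k})$. Then $z_t$ lies in the span of the blocks $W_{s,j}$ with $s<t$ and $j<k$.

Let $n$ be the total dimension used, embed the configuration in $\mathbb R^d$, and let $O$ be a Haar-distributed orthogonal matrix. Define

$$\theta_t^\star=O(z_t+X_t),\qquad \ell_t(\theta)=h_{t,k}(O'\theta-z_t)-\frac\alpha2\|O'\theta-z_t\|^2+\text{const}.$$

These functions come from a postulated density. Take $y_t=(t,\,Oz_t,\,O|_{W_t})$, and use counting, Lebesgue and uniform measure for the three components. Then $\exp\ell_t$ is a location family in the second component, so its normalizing constant is finite and does not depend on $\theta$.

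*The assumptions hold.* Assumption 2b holds by construction. The increments are $O\eta_t$ and have length $q$. By Lemma 3, the score at $\theta_t^\star$ is $OS_t$, of length at most $\sigma$.

Compose $O$ with the reflection that negates $S_t$. This preserves the law of $O$. By property 1, it leaves $\theta_t^\star$ and the past unchanged, and it negates the score. So Assumption 3 holds. Under Assumption 1b, the same argument applies to $\eta_t$.

*The error of any filter.* Condition on the seed, and order the evaluations $(t,j)$, $0\le j<k$, lexicographically. In a *fictitious run*, answer evaluation $(t,j)$ using $h_{t,j}$ in place of $h_{t,k}$.

In that run, the point chosen at $(t,j)$ depends on $O$ only through its restriction to the blocks $W_{s,l}$ with $l<k$ and $(s,l)<(t,j)$. The same is true of $Oz_t$. Condition on this restriction. By property 2, the image of $W_{t,j}\oplus\dots\oplus W_{t,k}$ is a uniformly random subspace of dimension at most $n$, inside a space of dimension at least $d-n$.

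By Markov's inequality, the chosen point $\theta$ satisfies $O'\theta-z_t\notin U_{t,j}$ with probability at most $nB_t^2/((d-n)\zeta_t'^2)$. By Lemma 3 and a union bound, the real and fictitious runs coincide outside an event whose probability tends to zero as $d\to\infty$, uniformly over filters.

The final error of the fictitious run has the form $v-Ox_{T,k}$. Here $v$ depends on $O$ only through the blocks $W_{s,l}$ with $l<k$. Given these, $Ox_{T,k}$ is uniform on a sphere of radius $\tilde r_T$ in a space of dimension at least $d-n$. Moreover,

$$\|v-Ox_{T,k}\|^2\ge\tilde r_T^2-\langle Ox_{T,k},v/\|v\|\rangle^2,$$

with the last term read as zero if $v=0$. The right-hand side lies in $[0,\tilde r_T^2]$ and has mean at least $\tilde r_T^2(1-1/(d-n))$. The mean squared error of the real run is therefore at least $\tilde r_T^2(1-o(1))$, uniformly over filters. Taking $d$ large proves part 2.

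### A.5 Unlimited computation

The ISD step $\hat x=\theta_{t|t}-\theta_{t|t-1}$ is a zero of the map $x\mapsto\gamma x-\nabla\ell_t(\theta_{t|t-1}+x)$, which is $(\gamma+\alpha)$-strongly monotone. Hence $(\gamma+\alpha)\|x_\star-\hat x\|\le\|\gamma x_\star-s_\star\|$. Arguing as in Section A.1,

$$\mathrm{RMSE}_{t|t}^2\le\frac{\gamma^2m_t^2+\sigma^2}{(\gamma+\alpha)^2}=\psi_\infty(m_t)^2 .$$

For the lower bound, let $\theta_1^\star\sim\mathrm N(0,m_1^2I/d)$. Let $y_t$ equal $\theta_t^\star$ plus independent $\mathrm N(0,\sigma^2I/(\alpha^2d))$ noise, and postulate the density $\mathrm N(\theta,I/\alpha)$.

Under Assumption 1b, use independent $\mathrm N(0,q^2I/d)$ increments. Under Assumption 1a, use

$$\eta_{t+1}=\frac q{r_t}\big(\theta_t^\star-\mathrm E[\theta_t^\star|y_1,\dots,y_t]\big).$$

Gaussian least favorable laws of this kind also arise in Wasserstein-robust filtering (Shafieezadeh-Abadeh et al., 2018). By induction, the predictive and posterior laws of $\theta_t^\star$ are Gaussian with covariances $m_t^2I/d$ and $r_t^2I/d$. Hence the assumptions hold, and no estimator has RMSE below $r_t$.

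### A.6 The long run

Write the second equation of (5) as $m_{t+1}=\Gamma(r_t)$. By (4), $\psi_k$ is nondecreasing and $\psi_k(m)/m$ is nonincreasing. The latter ratio is less than one.

For $q>0$, the ratio $\psi_k(\Gamma(r))/r$ therefore decreases strictly from infinity to a limit below one. The continuous nondecreasing map $\psi_k\circ\Gamma$ has a unique fixed point $R_k$, and all its orbits converge to it. Part 1 now gives the upper bound.

For the lower bound with finite $k$, concatenate independent copies of the construction in Section A.4. Give each the initial size $\min(m_1,q)$, and center each copy after the first at $\phi$ times the last parameter value of the preceding copy. The assumptions still hold.

Condition on earlier copies, treating them as part of the seed. For large $T$, and then large $d$, every filter has RMSE at least $R_k-\varepsilon$ at the end of every copy. For $k=\infty$, use Section A.5. ∎

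## B Proof Theorem 2

Multiplying $\alpha,\beta,\gamma,\sigma$ by a constant, and $\nu$ by its square, leaves $c_j$, $\psi_k$ and $\rho$ unchanged. We may thus assume $\gamma+\beta=1$. With $u=1-\rho$, we then have $\gamma+\alpha=u^2$ and $L=1-u^2=\rho(1+u)$.

Define ITEM's sequence by $n_0=0$ and

$$\sqrt{n_{j+1}}=\Psi(\sqrt{n_j}),\qquad\Psi(s)=\frac{\sqrt{1+u^2s^2}+\sqrt{1+s^2}}L .$$

We first prove that

$$\frac1{u^2n_k}\le\Lambda_k\le\frac8{Lu^2n_k}.\tag{13}$$

*Lower bound.* The recursion implies $Ln_{j+1}-n_j=2\sqrt{n_{j+1}(1+u^2n_j)}$. With $\tau_j=\sqrt{(1+u^2n_j)/n_{j+1}}$, this gives

$$1+n_j(u^2+\tau_j)=n_{j+1}\tau_j(L-\tau_j).\tag{14}$$

In particular, $0<\tau_j<L$.

Take scalar blocks with $a_j=u^2x_j$ and $\delta_j=\tau_jx_j$. Starting from $x_k>0$, choose $x_{k-1},\dots,x_0>0$ so that each $\Delta_j=0$. This is possible because $D_k=u^2x_k^2$ and, by (10), $D_j=(u^2+\tau_j)x_j^2$ are positive. By (14), $x_j^2+n_jD_j=n_{j+1}D_{j+1}$, and hence

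$$\sum_{j<k}x_j^2=u^2n_kx_k^2 .$$

Rescale so that $\sum_{j\le k}x_j^2=m^2-\psi_\infty^2$. Then add to $x_k$ an orthogonal vector of length $\psi_\infty$, leaving $a_k$ unchanged. This does not alter any $\Delta_j$. Since $\psi_\infty^2=\gamma m^2/(\gamma+\alpha)$,

$$\langle X,S\rangle=\gamma(m^2-\psi_\infty^2)-\alpha\psi_\infty^2=0,\qquad\|S\|^2=\gamma^2(m^2-\psi_\infty^2)+\alpha^2\psi_\infty^2=\sigma^2 .$$

We have obtained a chain whose value $V$ satisfies $(V-\psi_\infty^2)/(m^2-V)=1/(u^2n_k)$. Lemma 2 gives the first inequality in (13).

*Upper bound.* Put $\bar c=2u^2/L$. Let $\nu$ be the largest value that is admissible with this $\gamma$. It exists because small values are admissible, $c_1=4\nu/L^2$, and the recursion is continuous. The $c_j$ increase in $j$, so maximality forces $c_k=\bar c$.

Then $N(c_k)=\nu+u^4$. Also $\sigma^2+\gamma^2m^2=u^4\psi_\infty^2$, so (4) gives

$$\psi_k^2\le\frac{u^4\psi_\infty^2+\nu m^2}{u^4+\nu},\qquad\text{that is,}\qquad\Lambda_k\le\frac\nu{u^4}.\tag{15}$$

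To bound $\nu$, put $v_j=c_j/\bar c\in[0,1]$. Then

$$N(c_j)=\nu+\frac{c_j}{1+c_j}\,u^2\Big(1-\frac{Lv_j}2\Big),\qquad\sqrt{1-\frac{Lv_j}2}\ge1-\frac{Lv_j}3 .$$

Consequently,

$$\sqrt{1+c_j}\,Lw_j\ge\sqrt{\nu+u^2c_j}+\sqrt{\nu+c_j}-\tfrac13uLv_j\sqrt{c_j}.$$

The first two terms on the right sum to at least $(1+u)\sqrt{c_j}$. As $c_{j+1}\ge w_j^2$, we obtain

$$\sqrt{c_{j+1}/\nu}\ge\chi_j\Psi\big(\sqrt{c_j/\nu}\big),\qquad\chi_j=\frac{1-u\rho v_j/3}{\sqrt{1+c_j}}.\tag{16}$$

Since $\Psi(s)\ge s/\rho$ and $c_{j+1}\le\bar c$, inequality (16) implies, for $1\le j<k$,

$$\frac{c_{j+1}}{c_j}\ge\frac{1-2u\rho/3}{\rho^2}-\bar c=\frac1\rho+\frac{u(1-3u+8u^2)}{3(1+u)\rho^2}\ge\frac1\rho .$$

Thus $\sum_{j<k}v_j\le\rho/u$ and $\sum_{j<k}c_j\le2u/(1+u)$. It follows that

$$\prod_{j<k}\chi_j\ge\Big(1-\frac u{1+u}\Big)\Big(1-\frac{\rho^2}3\Big)\ge\frac12 .$$

The function $\Psi$ is increasing, and $\Psi(\chi s)\ge\chi\Psi(s)$ for $0\le\chi\le1$. Iterating (16) therefore gives $\bar c/\nu\ge n_k/4$. With (15), this proves the second inequality in (13).

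*Estimating $n_k$.* Put $s_j=u\sqrt{n_j}$. Then

$$Ls_{j+1}=u\sqrt{1+s_j^2}+\sqrt{u^2+s_j^2},\qquad L\sqrt{1+s_{j+1}^2}=\sqrt{1+s_j^2}+u\sqrt{u^2+s_j^2},$$

where the second identity follows from the first by squaring. The first gives $s_{j+1}+2\le(s_j+2)/\rho$. Their sum shows that $s_j+\sqrt{1+s_j^2}$ grows by a factor of at least $1/\rho$ at each step. Hence

$$\tfrac12(\rho^{-k}-1)\le s_k\le2(\rho^{-k}-1).$$

Substituting in (13) and using $L\ge\rho$ proves (6). ∎

## C Proof Corollary 2.1

Put $\bar m_k=\Gamma(R_k)$. Theorem 1 gives $R_\infty\le R_k\le R_1$. So the $\bar m_k$ lie in a compact interval, on which $\rho(m)$ is Lipschitz and bounded away from zero and one. By Theorem 2, $\psi_k(\bar m_k)-\psi_\infty(\bar m_k)$ is bounded above and below by constant multiples of $\rho(\bar m_k)^{2k}$. Now

$$R_k-R_\infty=[\psi_k(\bar m_k)-\psi_\infty(\bar m_k)]+[\psi_\infty(\Gamma(R_k))-\psi_\infty(\Gamma(R_\infty))].$$

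The map $\psi_\infty\circ\Gamma$ is increasing, with Lipschitz constant at most $(1+\alpha^2q^2/\sigma^2)^{-3/2}<1$. Hence $R_k-R_\infty$ is also of exact order $\rho(\bar m_k)^{2k}$. In particular, $\bar m_k-\bar m_\infty$ decays geometrically, so $(\rho(\bar m_k)/\rho_*)^{2k}\to1$. ∎

## D Proof Proposition 1

The first coordinate of the parameter will be visible only inside a narrow strip. We hide the strip by a bisection construction in the manner of Nemirovski and Yudin (1983).

*Parameter process.* Let $v=\min(q,m_1)/2$ and $\theta_0^\star=0$. Divide time into periods of lengths $T=1,2,\dots$. For the period of length $T$, choose $n$ so large that

$$2T^2(2n+3)^{2T}2^{-n}\le\tfrac12,\tag{17}$$

and put $\Delta=v2^{-n}$. Let $z$ be the first coordinate of the parameter just before the period, and draw a fair sign $\varsigma$.

At step $i$ of the period, draw a fresh $U$ uniformly from $\{0,\dots,2^n-1\}$ and set $\theta^\star=(z+\varsigma vi,\,\Delta U)$. All increments have length at most $\sqrt2\,v$, so Assumption 1a holds.

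*Log-density.* For an integer $0\le l<2^n$, let $|J(l)|$ be the least $b$ such that $l$ and $U$ lie in the same dyadic block of length $2^b$. Give $J(l)$ the sign of $l-U$. Put $J(l)=-(n+1)$ for $l<0$ and $J(l)=n+1$ for $l\ge2^n$. Then $J$ is nondecreasing and takes at most $2n+3$ values.

Fix a smooth nondecreasing function $\chi$ on $[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and has integral $1/2$. Define $V$ by $V(\Delta U)=0$ and

$$V'(\Delta(l+s))=J(l)+\big(J(l+1)-J(l)\big)\chi(s),\qquad l\in\mathbb Z,\quad0\le s<1 .$$

The function $V$ is smooth, convex and nonnegative. It is at least $\Delta/2$ at distance $\Delta$ or more from $\Delta U$.

Let $\mathrm{smax}(a,b)=(a+b+\varpi(a-b))/2$, where $\varpi$ is smooth, convex and equal to the absolute value outside $[-1,1]$. Write $x=\theta-(z,0)$ and $x^\star=\theta^\star-(z,0)$, so that $\|x^\star\|\le B:=v(T+1)$. Up to an additive constant, set

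$$-\ell_t(\theta)=\mathrm{smax}\Big(\frac\alpha2\|x-x^\star\|^2,\;\;\alpha\|x\|^2+\frac{4\alpha B^2+8}{\Delta}V(x_2)-\alpha B^2-2\Big).$$

The function $\mathrm{smax}$ is convex, nondecreasing in each argument, and commutes with adding a common term to both. Hence $\ell_t$ is $\alpha$-strongly concave. Only countably many shapes occur, so these functions come from a postulated density whose observation is a shape label and a location.

At $x^\star$, the first argument exceeds the second by at least $2$. Thus $\nabla\ell_t(\theta^\star)=0$, and Assumption 3 holds. If $|x_2-\Delta U|\ge\Delta$, the second argument exceeds the first by at least $2$. Near such a point, $-\ell_t$ equals the second argument.

*The error of any filter.* Let $k\le T$. During the period of length $T$, run the filter fictitiously, answering with the derivatives of the second argument. This run is independent of $\varsigma$.

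Given the point chosen, each answer is determined by two values of $J$. Given the past, the $k$ points chosen at one step therefore lie in a set of at most $k(2n+3)^{2k}$ points that does not depend on $U$. Each point satisfies $|x_2-\Delta U|<\Delta$ for at most two values of $U$.

By (17), with probability at least $1/2$ no chosen point enters its strip during the period. This event is independent of $\varsigma$, and on it the real and fictitious runs coincide. The mean squared error at the end of the period is thus at least $v^2T^2/2$, which tends to infinity. ∎
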